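# Multi-label classification with a reject option when annotation times are unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multi-label classifier with a reject option passes some of its decisions to a human annotator. Existing methods choose these decisions using a model of the annotator's time, and such models are available for very few tasks. We show that most of the model can be dispensed with, at a logarithmic price, if a question can be withdrawn after a time limit. We assume known posteriors, and annotation times with diminishing returns. The times may be otherwise arbitrary and may differ between samples, but they depend on the true labels only through known per-class entry times. For $N$ classes, we give a one-pass rule with random time limits. If some decision function meets a given target for the micro $F$ measure at a given expected cost $C$, our rule comes within $\gamma\in(0,1]$ of the target at cost $O(\gamma^{-1}\log N)\,C$. The same holds for the macro $F$ measure with given per-class targets. For micro $F_1$ and $N^{-1/4}\le\gamma\le1/104$, this order is optimal. When time and an additive loss are summed into one risk, the best possible ratio to the optimum with known times is $(1+o(1))\ln N/\ln\ln N$. An explicit rule attains it, up to an arbitrarily small additive term. Without time limits the ratio is at least $\sqrt N/2$.

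*Keywords:* Multi-label classification, Reject option, Annotation cost, Submodular functions, Competitive analysis

## 1. Introduction

Many annotation tasks are too large for people and too difficult for classifiers. A reject option divides the work: the classifier keeps the decisions on which it is reliable, and an annotator takes the others. In single-label problems with a fixed rejection cost, the best division is given by Chow's rule [1].

Pillai, Fumera and Roli [2] formulated the multi-label version as a trade-off between accuracy and annotation time. Here the cost is a function of the *set* of rejected decisions, since the effort spent on one class can also serve another. They found formal cost models for only two techniques, tagging and browsing of images [3], and simplified both to obtain tractable problems. They pointed out that label correlation and class frequency may also affect the cost, and that applying their framework to other tasks would require new models. Later work on partial abstention also takes the cost as given [4].

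Measuring the cost does not remove this difficulty. Annotation times vary widely between samples [5]. Moreover, even a fixed set function with diminishing returns cannot in general be learned within a factor $N^{1/3-\epsilon}$ from polynomially many observations, where $N$ is the number of classes [6].

We therefore ask how well one can do without knowing the cost. Our approach uses the fact that the cost is time, and can thus be observed while it is being paid. Each question to the annotator is given a time limit. If the limit expires, the work is lost and the classifier's decision stands. We assume known posteriors, diminishing returns, and that any dependence of the time on the true labels is additive and known (Sect. 3). We then prove the following.

1. A one-pass rule is within a factor $O(\log N)$ of the optimal sum of time and loss, for every loss with diminishing returns. Examples are the Hamming, subset 0/1 and Jaccard losses of a given classifier, under arbitrary label dependence (Sect. 4.1).
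2. If given $F$-measure targets can be met within a given expected cost, the same rule meets them up to a mean shortfall $\gamma\le1$, at $O(\gamma^{-1}\log N)$ times that cost (Sect. 4.2). For micro $F_1$ and $N^{-1/4}\le\gamma\le 1/104$, no rule improves on this order (Sect. 5).
3. For additive losses, the optimal factor in item 1 is $(1+o(1))\ln N/\ln\ln N$, if an arbitrarily small additive term is allowed (Sects. 4.3 and 5). Rules that never withdraw a question lose a factor of at least $\sqrt N/2$.

Background is given in Sect. 2. Related work and limitations are discussed in Sect. 6. The theorems are proved in the appendices.

## 2. Background

In this section we recall the setting of [2].

### 2.1. Multi-label classification with a reject option

A sample $x$ has labels $y\in\{-1,+1\}^N$, with posteriors $\eta_k(x)=P[Y_k=+1\mid x]$. A *decision function* is a map $f:\mathcal X\to\{-1,0,+1\}^N$, where $0$ denotes rejection. Its rejected set is $R(x)=\{k:f_k(x)=0\}$. We write $\bar R$ for the complement of $R$ in $[N]=\{1,\dots,N\}$.

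**Accuracy measures.** Partition the classes into blocks $J_1,\dots,J_q$. Let $TP_j$, $FP_j$ and $FN_j$ be the expected numbers of true positives, false positives and false negatives among the non-rejected decisions of block $j$. For a fixed $\beta>0$, define

$$F_j=\frac{(1+\beta^2)TP_j}{(1+\beta^2)TP_j+FP_j+\beta^2FN_j},\qquad F=\frac1q\sum_{j=1}^qF_j, \tag{1}$$

with $F_j=0$ if $TP_j=0$. A single block gives the micro $F$ measure, and $N$ blocks give the label-wise macro $F$ measure. By "micro $F_1$" we mean a single block with $\beta=1$.

**Accuracy-cost trade-off.** One of the requirements considered in [2] is to reach a given accuracy at an expected cost of at most $C_{\max}$. Alternatively, if errors are priced in units of time, one can minimise the sum of time and loss, as Chow did. We treat both formulations.

### 2.2. Cost models

In the *tagging* model, a sample with rejected decisions takes a setup time $t_s$, plus $t_f$ for each relevant rejected class. In the *browsing* model, a rejected decision takes $t_p$ if the class is relevant, and $t_n<t_p$ otherwise [2, 3].

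## 3. A framework for rejection with unknown annotation times

In this section we define the costs and losses that we allow, and the interaction with the annotator.

### 3.1. Cost and loss functions

For a real function $H$ on the subsets of $[N]$, let $H(k\mid S)=H(S\cup\{k\})-H(S)$. We say that $H$ has *diminishing returns* if $H(\emptyset)=0$ and

$$H(k\mid S)\ge H(k\mid S')\ge0\qquad\text{whenever }S\subseteq S'.$$

These are the normalised monotone submodular functions.

**Annotation cost.** Annotating the classes in $R$ on sample $x$ takes time

$$G_x(R)+\sum_{k\in R}t_k(y_k). \tag{2}$$

The function $G_x$ is the time needed to reach the decisions. It has diminishing returns, but is unknown, and may change arbitrarily with $x$. It can describe setup times shared by overlapping groups of classes, savings on correlated classes, and classes that are slow only on certain samples. The *entry times* $t_k(\pm1)\ge0$ are known.

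Tagging is the case $G_x(R)=t_sI[R\ne\emptyset]$, $t_k(+1)=t_f$. Browsing is the case $G_x(R)=t_n|R|$, $t_k(+1)=t_p-t_n$. In both, $t_k(-1)=0$.

**Loss.** The classifier supplies a default decision for each class. Let $\ell_x(U)$ be the conditional expected loss when the defaults are kept on $U$ and all other classes are annotated correctly. We assume that $\ell_x$ is known and has diminishing returns.

The weighted Hamming loss is *additive*: $\ell_x(U)=\sum_{k\in U}e_k$, with $e_k\ge0$. The subset 0/1 loss and the Jaccard loss [7] have diminishing returns as functions of the set of wrong labels. This property is preserved by expectation, so they satisfy our assumption under any label dependence.

We omit the subscript $x$ when a single sample is considered.

### 3.2. Rules with time limits

Let $S$ be the set of classes answered so far. A *question* consists of a class $k\notin S$ and a limit $\tau\in[0,\infty]$.

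- If $G(k\mid S)\le\tau$, the question is answered correctly after time $G(k\mid S)$, and $k$ joins $S$.
- Otherwise it is withdrawn after time $\tau$, and $S$ is unchanged.

Entry time is paid after an answer and is not subject to the limit. There is no other overhead.

A *rule* chooses questions, possibly at random, using the posteriors, the loss and the durations and success of earlier questions. It sees neither $G$ nor the labels. We denote its total time by $T$, and its final set of unanswered classes by $U$. The defaults on $U$ are its non-rejected decisions.

The *risk* of a rule is $E[T+\ell(U)]$. The best risk of a decision function designed with full knowledge of $G$ is, in the absence of entry times,

$$V=\min_{R\subseteq[N]}\big(G(R)+\ell(\bar R)\big). \tag{3}$$

No rule does better, since its answered questions alone take time $G(S)$.

**Removing entry times.** Let $\bar t_k=E[t_k(Y_k)\mid x]$. The conditional expectation of (2) is $G'(R)=G(R)+\sum_{k\in R}\bar t_k$, which has diminishing returns. A question $(k,\tau)$ for $G'$ can be emulated as follows. If $\tau<\bar t_k$, record it as withdrawn after time $\tau$, without asking it. Otherwise ask it with limit $\tau-\bar t_k$, and add $\bar t_k$ to the observed duration.

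The recorded outcomes are exactly those under $G'$. They are independent of the labels given $x$, so the expected real time is at most the expected recorded time. We therefore take the entry times to be zero from now on.

## 4. Implementation of rules with time limits

We first give a rule for general losses and apply it to the $F$ measure. We then give an asymptotically optimal rule for additive losses.

### 4.1. A one-pass rule

Algorithm 1 visits each class once. Its limit is proportional to the additional loss that keeping the default would cause, multiplied by a heavy-tailed random factor. A parameter $\lambda>0$ converts loss into time.

> **Algorithm 1.** One-pass rule.
>
> Set $U\leftarrow\emptyset$. For $k=1,\dots,N$:
>
> 1. Set $b_k\leftarrow\lambda\,\ell(k\mid U)$. If $b_k=0$, add $k$ to $U$ and go to the next class.
> 2. Draw $\xi$ uniformly from $(0,1)$. Ask class $k$ with limit $b_k\min\{N,(1-\xi)/\xi\}$.
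> 3. If the question is withdrawn, add $k$ to $U$.

The occasional long limits allow the rule to pay a setup time that no single class would justify, but that many classes share. Let

$$\Lambda=1+\ln(N+1).$$

**Theorem 1.** *Let $G$ and $\ell$ have diminishing returns. For every $R\subseteq[N]$, Algorithm 1 satisfies*

$$E[\ell(U)]\le\ell(\bar R)+\frac{2G(R)}\lambda,\qquad E[T]\le\Lambda\big(\lambda\,\ell(\bar R)+2G(R)\big). \tag{4}$$

*In particular, for $\lambda=1$ its risk is at most $2(1+\Lambda)V$. If $\ell$ is additive, then also*

$$E[\ell(U\cap R)]\le 2G(R)/\lambda. \tag{5}$$

The proof is in Appendix B. In words, (5) says that the rule leaves little loss inside any set of classes that is cheap to annotate, although it is never told which sets are cheap.

### 4.2. Implementation for the F measure

Fix a target $a_j\in(0,1)$ for each block. We linearise the requirement $F_j\ge a_j$, as is customary without a reject option [8, 9]. For $k\in J_j$, let

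$$u_k^+=(1+\beta^2)(1-a_j)\eta_k-a_j(1-\eta_k),\qquad u_k^-=-a_j\beta^2\eta_k,$$

and $u_k=\max\{u_k^+,u_k^-\}$. The default decision is $+1$ if $u_k^+\ge u_k^-$, that is, if $\eta_k\ge a_j/(1+\beta^2)$, and $-1$ otherwise. Define

$$\Gamma_j=E\sum_{k\in J_j}\max\{u_k(X),0\},\qquad e_k(x)=\frac{\max\{-u_k(x),0\}}{q\,\Gamma_j}\quad(k\in J_j). \tag{6}$$

We assume $\Gamma_j>0$. This holds whenever some decision function, at whatever cost, attains $F_j>a_j$. Neither the defaults nor the weights involve $G_x$.

**Theorem 2.** *Let every $G_x$ have diminishing returns, let every $\Gamma_j$ be positive, and let $C_{\max},\gamma>0$. Suppose that some decision function attains $F_j\ge a_j$ for all $j$, at expected cost at most $C_{\max}$. Run Algorithm 1 on each sample, with the above defaults, the additive loss with weights (6), and $\lambda=C_{\max}/(2\gamma)$. Then*

$$F\ge\frac1q\sum_{j=1}^qa_j-\gamma,\qquad E[T]\le\Lambda\Big(2+\frac1{2\gamma}\Big)C_{\max}.$$

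The proof is in Appendix C. The competing decision function may be tailored to the true annotation times of every sample. For the macro $F$ measure, the per-class targets are an input, and the theorem does not choose them.

### 4.3. An asymptotically optimal rule for additive losses

Algorithm 1 does not use the observed durations. For the risk, a better factor is obtained by letting the limit shrink according to the time actually spent.

In Algorithm 2, $U$ is the current set of unanswered classes of positive weight. A *random question* asks a class $k\in U$ drawn with probability $e_k/\ell(U)$. The algorithm stops immediately if $U$ becomes empty.

> **Algorithm 2.** Rule with shrinking limits.
>
> *Parameters:* $\kappa>1$, $\epsilon\in(0,1]$, $B_0>0$.
>
> Set $B\leftarrow B_0$ and repeat the following round.
>
> 1. Set $\tau\leftarrow\kappa B$. Ask random questions with limit $\tau$ until their durations total at least $\kappa B$.
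> 2. While $\tau>B/N$: ask a random question with limit $\tau$, observe its duration $d$, and set $\tau\leftarrow\tau B/(B+d)$.
> 3. Ask each class in $U$ with limit $B/N$.
> 4. If $\ell(U)\le\kappa B$, stop. Otherwise set $B\leftarrow(1+\epsilon)B$.

**Theorem 3.** *For every sufficiently large $N$ and every $t_0>0$, the parameters of Algorithm 2 can be chosen, depending only on $N$ and $t_0$, so that*

$$E[T+\ell(U)]\le(1+o(1))\frac{\ln N}{\ln\ln N}\,V+t_0$$

*for every $G$ with diminishing returns and every additive $\ell$. The $o(1)$ term depends only on $N$.*

The proof and the parameters are in Appendix D. The main step is a logarithmic potential that measures how much loss lies on classes that are slow compared with the current limit. As the limit shrinks, any growth of this potential is paid for, in expectation, by completed work on the optimal rejected set.

## 5. Lower bounds

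We now show that the factors in Theorem 3 and, for micro $F_1$, in Theorem 2 cannot be improved, and that time limits are needed. No restriction is placed on the computation performed by a rule.

**Theorem 4.** *There is a constant $c>0$ such that the following statements hold for all sufficiently large $N$.*

*(a) Suppose that, for some constant $t_0$, a rule has risk at most $KV+t_0$ for every $G$ with diminishing returns and every additive loss with equal weights. Then*

$$K\ge(1-o(1))\frac{\ln N}{\ln\ln N}.$$

*(b) Let $N^{-1/4}\le\gamma\le1/104$. There are posteriors, a target $a$ for micro $F_1$, and a budget $C_{\max}$ with the following property. Suppose that a rule attains $F\ge a-\gamma$ and $E[T]\le KC_{\max}$, for every $G$ with diminishing returns under which some decision function attains $a$ within the budget. Then $K\ge c\gamma^{-1}\ln N$.*

*(c) If the rule in (a) uses only the limit $\tau=\infty$, then $K\ge\sqrt N/2$, even if it is told $G(\{k\})$ for every $k$.*

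The proof is in Appendix E. Parts (a) and (b) use costs under which many classes become free once enough work on them has been completed. The individual times follow a power law. Whatever limits are chosen, only a small fraction of the expected time then goes into such completed work.

## 6. Discussion and contributions

This work makes two contributions. (i) It shows that, under the assumptions of Sect. 3, the requirement of [2] on accuracy and cost can be met approximately by one rule, whatever the function $G_x$. (ii) It determines the price of not knowing this function: up to a constant factor for micro $F_1$, in the range of Theorem 4(b), and with its leading constant for additive risks. The closest multi-label methods [2, 4] require the cost function as an input. We know of no earlier guarantee of this kind for unknown costs.

Several ideas come from elsewhere. Time limits for annotators have been studied experimentally [10]. Randomising between two actions so as to balance their expected costs goes back to Pitt's vertex cover algorithm [11]. It also appears in online facility location [12], and a related device is used in the double greedy algorithm [13]. Those algorithms see both quantities that they compare, whereas the random limit of Algorithm 1 produces the right probabilities while seeing only one.

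Spreading effort over all time scales, with logarithmic overhead, is the principle of the universal restart strategy of Luby, Sinclair and Zuckerman [14]. Their problem is to complete one task with independent, identically distributed running times. In ours, each answer changes the remaining times, and some tasks should never be completed. The choice between continuing and giving up is that of ski rental [15], whose submodular extension [16] assumes a known set function.

Let us now discuss two of our assumptions.

*Lost work.* The logarithm comes from the loss of interrupted work. Suppose instead that, for every $R$, all questions about classes in $R$, whether answered or not, take total time at most $G(R)$. For an additive loss, ask each class once with limit $e_k$. Then $\ell(U\cap R)\le G(R)$ and $T\le G(R)+\ell(\bar R)$, so the risk is at most $2V$.

*Dependence on the labels.* The unknown time cannot be allowed to depend freely on the true labels. Take one class whose default is wrong with probability $e$, at unit loss. In one scenario the time is always $\sqrt e$, and the optimal risk is $e$. In another it is $\sqrt e$ if the default is wrong and zero otherwise, and the optimal risk is at most $e^{3/2}$. Let $p$ be the probability that a rule, as long as it receives no answer, eventually uses a limit of at least $\sqrt e$. Its risks are at least $p\sqrt e$ and $(1-p)e$, respectively. One of the two ratios is thus at least $1/(2\sqrt e)$, which is unbounded as $e\to0$.

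We finally mention two directions for further work. First, Theorem 3 is asymptotic and concerns additive losses. For general losses with diminishing returns, our bounds differ by a factor of order $\ln\ln N$. Second, our model assumes that time limits neither cause mistakes nor add overhead. Experiments with annotators are needed to assess this. Algorithm 1, for which $\Lambda\approx5.6$ when $N=100$, is the natural candidate for them.

## Appendix A. An auxiliary property

**Property 1.** *Let $H$ have diminishing returns, let $k_1,\dots,k_m$ be distinct classes, and let $S_i=\{k_1,\dots,k_i\}$. For every $R\subseteq[N]$,*

$$\sum_{i:\,k_i\in R}H(k_i\mid S_{i-1})\le H(R).$$

*Moreover, $H(k\mid S)\le H(R)$ for all $k\in R$ and all $S$.*

*Proof.* Each term is at most $H(k_i\mid S_{i-1}\cap R)$. These bounds sum to $H(S_m\cap R)\le H(R)$. Finally, $H(k\mid S)\le H(\{k\})\le H(R)$. ∎

In particular, under any rule, the answered questions about classes in $R$ take total time at most $G(R)$.

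## Appendix B. Proof of Theorem 1

Condition on the history before class $k$ is visited. Let $c_k=G(k\mid S)$, and let $m_k$ be the conditional expectation of $b_kI[k\in U]$. A class with $b_k=0$ contributes neither time nor loss, so assume $b_k>0$ and put $z=c_k/b_k$. The limit satisfies

$$P[\tau\ge t]=\frac{b_k}{b_k+t}\quad\text{for }0\le t\le Nb_k,$$

and it never exceeds $Nb_k$. There are two cases.

*Case $z\le N$.* The question is answered with probability $1/(1+z)$. Hence

$$m_k=\frac{b_kz}{1+z}=\frac{c_k}{1+z}=E\big[c_k\,I[k\text{ is answered}]\ \big|\ \text{history}\big]. \tag{B.1}$$

The expected duration is $\int_0^{c_k}P[\tau\ge t]\,dt=b_k\ln(1+z)$. For $z>0$ this equals

$$m_k(1+1/z)\ln(1+z)\le m_k\big(1+\ln(1+z)\big)\le\Lambda m_k.$$

For $z=0$, both the duration and $m_k$ vanish.

*Case $z>N$.* The question is withdrawn, so $m_k=b_k$. The expected duration is $b_k\ln(1+N)\le\Lambda m_k$.

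The increments $b_k$ telescope to $\sum_{k\in U}b_k=\lambda\ell(U)$. Summing over the classes thus gives

$$E[T]\le\Lambda\lambda\,E[\ell(U)]. \tag{B.2}$$

We now split $\sum_{k\in U}b_k$ into three parts.

1. The classes outside $R$ contribute at most $\lambda\ell(\bar R)$, by Property 1 applied to $\ell$.
2. The classes in $R$ with $z\le N$ contribute at most $G(R)$ in expectation, by (B.1) and Property 1 applied to $G$.
3. Each class in $R$ with $z>N$ has $b_k<c_k/N\le G(R)/N$. Together these contribute at most $G(R)$.

This proves the first inequality of (4), and (B.2) gives the second. If $\ell$ is additive, the last two parts sum to $\lambda\ell(U\cap R)$, which proves (5). ∎

## Appendix C. Proof of Theorem 2

For each block define

$$\Delta_j=(1+\beta^2)(1-a_j)TP_j-a_j(FP_j+\beta^2FN_j).$$

By (1), $F_j\ge a_j$ implies $\Delta_j\ge0$. Given $x$, a non-rejected decision $+1$ or $-1$ on class $k$ contributes $u_k^+$ or $u_k^-$ to $\Delta_j$. This also holds for a rule, since its unanswered set is independent of the labels given $x$. Write $w_k=\max\{-u_k,0\}$.

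Let $R=R(X)$ be the rejected set of the decision function in the hypothesis. For this function,

$$0\le\Delta_j\le E\sum_{k\in J_j\setminus R}u_k\le\Gamma_j-E\sum_{k\in J_j\setminus R}w_k. \tag{C.1}$$

Dividing by $q\Gamma_j$ and summing over $j$ gives $E[\ell_X(\bar R)]\le1$. Since $E[G_X(R)]\le C_{\max}$, inequality (4) yields

$$E[T]\le\Lambda(\lambda+2C_{\max}),$$

which is the stated bound on time.

From now on, the counts and $\Delta_j$ refer to Algorithm 1. Define

$$\gamma_j=\frac1{\Gamma_j}E\sum_{k\in J_j\cap U\cap R}w_k.$$

By (5),

$$\frac1q\sum_j\gamma_j=E[\ell_X(U\cap R)]\le\frac{2C_{\max}}\lambda=4\gamma. \tag{C.2}$$

A class with $u_k\ge0$ has weight zero, and so belongs to $U$. Together with (C.1), this gives

$$\Delta_j=\Gamma_j-E\sum_{k\in J_j\cap U}w_k\ge-\gamma_j\Gamma_j.$$

If $u_k>0$, the default is $+1$ and $u_k\le(1+\beta^2)(1-a_j)\eta_k$. Therefore $0<\Gamma_j\le(1+\beta^2)(1-a_j)TP_j$. It follows that

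$$a_j(FP_j+\beta^2FN_j)\le(1+\gamma_j)(1+\beta^2)(1-a_j)TP_j.$$

Substituting into (1), we obtain

$$F_j\ge\frac{a_j}{1+\gamma_j(1-a_j)}\ge a_j-\gamma_ja_j(1-a_j)\ge a_j-\frac{\gamma_j}4.$$

Averaging over $j$ and using (C.2) completes the proof. ∎

## Appendix D. Proof of Theorem 3

We prove the following explicit bound. Let $M=\ln(\kappa(N+1))+4\kappa+1$. For every $\rho>1$ with $\ln\rho\le\kappa/2$,

$$E[T+\ell(U)]\le M(1+\epsilon)\Big(\frac1{\ln\rho}+\frac{4\rho}{\kappa\epsilon}\Big)V+MB_0. \tag{D.1}$$

Note first that the algorithm terminates. At most $N$ questions are answered. A withdrawn question ends step 1, and in step 2 it increases $1/\tau$ by $1/B$. Any round with $\kappa B\ge\ell([N])$ is the last.

**Duration of a round.** Step 1 takes at most $2\kappa B$, and step 3 at most $B$. In step 2, let $\tau'=\tau B/(B+d)$ be the updated limit. Since $d\le\tau$ and $\ln(1+s)\ge s/(1+s)$,

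$$B\ln\frac\tau{\tau'}+(\tau-\tau')\ge\frac{Bd}{B+d}+\frac{d^2}{B+d}=d.$$

Also $1/\tau'\le1/\tau+1/B<(N+1)/B$. Summing over its questions, step 2 takes at most $B\ln(\kappa(N+1))+\kappa B$. A round thus takes at most $(M-\kappa)B$.

Let $\Sigma$ be the sum of $B$ over all rounds except the last. The last round has $B=B_0+\epsilon\Sigma$, and leaves a loss of at most $\kappa B$. Hence

$$T+\ell(U)\le M\big((1+\epsilon)\Sigma+B_0\big). \tag{D.2}$$

**The potential.** Let $R$ attain the minimum in (3), and fix $v>V$. For the current set $S$ and limit $\tau$, write $c_k=G(k\mid S)$ and define

$$W=v+\sum_{k\in R\cap U}e_k\min\Big\{1,\frac{c_k}\tau\Big\},\qquad \phi=\frac1W\sum_{k\in R\cap U:\ c_k\le\tau}\frac{e_kc_k}\tau.$$

For a fixed $\tau$, an answer cannot increase $W$, because it removes a class from $U$ and increases no $c_k$.

To each random question we assign the *credit* $\phi d$, where $d$ is its duration and $\phi$ is evaluated just before it is asked. Let $Z$ be the total credit over all rounds.

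**Property 2.** *$E[Z]\le v$.*

*Proof.* Condition on the history before a random question. Since $\ell(U\setminus R)\le v$,

$$E[d]=\frac1{\ell(U)}\sum_{k\in U}e_k\min\{c_k,\tau\}\le\frac{\tau W}{\ell(U)}.$$

On the other hand,

$$E\big[d\,I[\text{the class is in }R\text{ and is answered}]\big]=\frac{\tau W\phi}{\ell(U)}\ge E[\phi d].$$

Summing over the random questions and using Property 1 gives $E[Z]\le G(R)\le v$. ∎

**Property 3.** *A round that is not the last, and has $\kappa B\ge2\rho v$, earns credit at least $B\ln\rho$.*

*Proof.* Let $W_1$ and $W_2$ be the values of $W$ at the end of steps 1 and 2.

Suppose first that $W_1>2v$. During step 1, every $k\in R$ has $c_k\le G(R)\le v\le\tau$, so $\phi=1-v/W$. As $W$ does not increase in this step, $\phi>1/2$ throughout it. The credit is thus at least $\kappa B/2\ge B\ln\rho$.

Suppose now that $W_1\le2v$. A question of step 2 multiplies $1/\tau$ by $1+d/B$. In $W$, this does not increase the terms with $c_k>\tau$, and it multiplies each term with $c_k\le\tau$ by at most $1+d/B$. An answer can only decrease the result. The new potential therefore satisfies $W'\le W(1+\phi d/B)$, and so

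$$B\ln(W'/W)\le\phi d.$$

Step 2 thus earns at least $B\ln(W_2/W_1)$.

Let $U'$ be the unanswered set after step 3. Its classes were withdrawn at limit $B/N$. By diminishing returns, each of them had $c_k>B/N\ge\tau$ at the end of step 2. Since the round is not the last,

$$W_2\ge v+\ell(R\cap U')\ge\ell(U')>\kappa B\ge2\rho v.$$

Hence $W_2/W_1\ge\rho$, as required. ∎

**Conclusion.** The values of $B$ below $2\rho v/\kappa$ form a geometric progression, with sum at most $4\rho v/(\kappa\epsilon)$. By Property 3,

$$\Sigma\le\frac{4\rho v}{\kappa\epsilon}+\frac Z{\ln\rho}.$$

Substitute this into (D.2), apply Property 2, and let $v$ decrease to $V$. This proves (D.1).

Finally, put $L=\ln N$ and $h=\ln L$, and choose

$$\kappa=L/h,\qquad\epsilon=1/h,\qquad\rho=L/h^4,\qquad B_0=t_0/M.$$

These values are admissible for large $N$. They give $M=(1+o(1))L$, $\ln\rho=(1-o(1))h$ and $4\rho/(\kappa\epsilon)=4/h^2$. The theorem follows from (D.1). ∎

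## Appendix E. Proof of Theorem 4

It suffices to consider one sample. We draw $G$ at random and average the assumed guarantee over this choice. In parts (a) and (c) we may disregard $t_0$, because all times and weights can be multiplied by an arbitrarily large common factor.

**A random cost function.** Take $n$ classes and parameters $\nu>0$ and $1<D<g\le n$. Draw independent times $c_1,\dots,c_n\in[1,D]\cup\{n\}$ such that

$$P[c_k>t]=t^{-\nu}\quad(1\le t\le D),\qquad P[c_k=n]=D^{-\nu}.$$

Call a class *fast* if $c_k\le D$, and *slow* otherwise. Let $Q$ be the set of fast classes, and define

$$G(R)=\min\Big\{g,\sum_{k\in R\cap Q}c_k\Big\}+n\,|R\setminus Q|. \tag{E.1}$$

This function has diminishing returns, and $G(Q)\le g$.

We say that a rule *saturates* when its answered questions on fast classes have taken total time greater than $g-D$. Until then, $G(k\mid S)=c_k\ge1$ for every unanswered class.

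**Property 4.** *Every rule satisfies*

$$P[\text{saturation}]\le\frac{\nu\,E[T]}{g-D},$$

*where probability and expectation include the choice of $G$.*

*Proof.* Consider a question $(k,\tau)$ asked before saturation. Let $s$ be the largest limit previously used on class $k$, or $0$ if there is none. By independence, the law of $c_k$ given the history is its original law conditioned on $c_k>s$.

On $(1,D)$, the density $p$ of $c_k$ satisfies $t\,p(t)=\nu P[c_k>t]$. Hence, for $\tau>s$,

$$E\big[c_k\,I[c_k\le\min\{\tau,D\}]\ \big|\ c_k>s\big]\le\nu\int_s^\tau P[c_k>t\mid c_k>s]\,dt\le\nu\,E\big[\min\{c_k,\tau\}\mid c_k>s\big].$$

For $\tau\le s$ the left side is zero.

Summing over the questions, the expected time of the answered fast questions, up to and including the one that causes saturation, is at most $\nu E[T]$. This time exceeds $g-D$ when saturation occurs. ∎

**Proof of (a).** Take $n=N$, $L=\ln N$ and $h=\ln L$, and set

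$$g=n/L,\qquad D=n/L^2,\qquad\nu=h/\ln D.$$

A class is then slow with probability $1/L$, and $\nu L\ge h$. Give every class the weight

$$w=\Big(1+\frac{n\nu}{g-D}\Big)^{-1}.$$

Without saturation, every answer takes at least one unit of time. Thus $|S|\le T+n\,I[\text{saturation}]$, and Property 4 gives $wE|S|\le E[T]$. The average risk is therefore

$$E[T]+w(n-E|S|)\ge wn=\Big(\frac1n+\frac\nu{g-D}\Big)^{-1}=(1-o(1))\frac g\nu.$$

The last equality uses $D/g\to0$ and $1/n\le\nu/(gh)$.

Taking $R=Q$ in (3), and using $wn\le g/\nu$, we obtain

$$E[V]\le g+wn/L\le g(1+1/h).$$

Hence $K\ge(1-o(1))/\nu=(1-o(1))L/h$. ∎

**Proof of (b).** Let $n=\lfloor N/2\rfloor$. Take $n$ classes with posterior $1/2$, which we call *uncertain*, and $n$ classes with posterior $1$. If $N$ is odd, the remaining class has posterior $0$. The uncertain classes have cost (E.1), and the others cost nothing.

Suppose that an expected fraction $z$ of the uncertain classes is annotated. Then $FP+FN\ge(1-z)n/2$ and $TP\le n+(1-z)n/2$. The micro $F_1$ measure is thus at most

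$$\Phi(z)=\frac{6-2z}{7-3z}.$$

This value is attained by keeping all other decisions, and predicting $+1$ on those with positive posterior. On $[0,1]$ we have $\Phi'(z)\ge4/49>1/13$.

Set $D=\sqrt n$ and $g=2D$, and choose $\nu$ so that a class is fast with probability $52\gamma\le1/2$. Then

$$\nu=\frac{-\ln(1-52\gamma)}{\ln D}\le\frac{208\gamma}{\ln n}.$$

Let $a=\Phi(26\gamma)$ and $C_{\max}=g$. For large $N$ we have $g\le\gamma n$. By Chebyshev's inequality, the event

$$26\gamma n\le|Q|\le104\gamma n \tag{E.2}$$

then has probability at least $1/2$. We may assume $K\le n$, since otherwise the claim follows from $\gamma\ge N^{-1/4}$.

Fix a cost function satisfying (E.2). Rejecting $Q$ attains $a$ within the budget, so the guarantee of the rule applies. Since $a-\gamma\ge\Phi(13\gamma)$, the rule obtains at least $13\gamma n$ answers on uncertain classes in expectation.

The slow classes account for at most $Kg/n\le\gamma n$ of these in expectation. The fast classes account for at most $g\le\gamma n$ without saturation, and at most $104\gamma n$ with it. Saturation therefore has probability at least $11/104>1/10$. By Markov's inequality, $T>20Kg$ has probability at most $1/20$.

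Now cut the rule off at total time $20Kg$. Averaged over $G$, the resulting rule saturates with probability at least $\frac12\big(\frac1{10}-\frac1{20}\big)=\frac1{40}$. By Property 4, this probability is at most $40\nu K$. Hence

$$K\ge\frac1{1600\,\nu}\ge\frac{\ln n}{1600\cdot208\,\gamma},$$

which proves the claim. ∎

**Proof of (c).** Let $s=\sqrt N$, and give every class weight $1$. Place each class in a set $A$ independently with probability $1/s$, and define

$$G(R)=s\,I[R\setminus A\ne\emptyset]+s\,|R\cap A|.$$

This function has diminishing returns, and $G(\{k\})=s$ for every $k$. Rejecting the complement of $A$ gives $E[V]\le s+N/s=2\sqrt N$.

Whether an unasked class belongs to $A$ is independent of the history. A question without a time limit thus has conditional expected duration at least $s\cdot(1/s)=1$, while an unasked class incurs loss $1$. The average risk is at least $N$, and so $K\ge\sqrt N/2$. ∎
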